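# Lindahl Implementation for Wireless Power Transfer: A Proof Without Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huang and Zhang showed that their Power And Taxation (PAT) mechanism has multiple Nash equilibria, and that on one channel all of them produce the unique constrained Lindahl allocation. Their proof matches systems of Karush–Kuhn–Tucker (KKT) conditions. We give a two-step proof for any number of channels. It assumes a continuous convex cost and at least two users with strictly concave, differentiable utilities, where an infinite slope at zero is allowed. One convexity inequality gives existence. One sum of the agents' incentive inequalities gives efficiency, and its equality case gives uniqueness of the tax rates and payoffs. We also give a duality-free convergence proof for the single-channel distributed algorithm, assuming a strictly convex cost, positive channel gains, positive optimal power, large enough proposal bounds, and vanishing nonsummable step sizes. Boundary cases at zero power are treated separately.

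**Index Terms:** Wireless power transfer, public goods, Nash implementation, Lindahl allocation.

## 1 Introduction

### 1.1 Motivation

Radio power sent by an energy transmitter (ET) reaches every nearby energy user (EU), including those who do not pay. The ET therefore needs a way to choose the power and divide its cost without knowing the users' valuations. The PAT mechanism of Zhang, Huang and Zhang [1] provides one. Their main result, [1, Theorem 1], states that Nash equilibria (NEs) exist, that each of them maximizes social welfare, and that each charges every EU his marginal utility per unit of power.

### 1.2 Challenges

The difficulty is the ET's power constraint. When it binds, marginal cost need not equal total marginal utility. The proof in [1] accounts for the difference with multipliers, once for the welfare problem and once for the ET's own problem. With $N$ channels the argument is repeated using $2N+1$ multipliers. The optimal power may then be nonunique, so a further argument is needed to show that all equilibria give the same payoffs.

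### 1.3 Solution Approach and Contributions

**Question 1.** *Can the equilibria be determined without writing optimality conditions for the power constraints?*

We do so by comparing payoffs directly, and never differentiate the ET's payoff.

- *Implementation:* Theorem 1 proves Theorems 1 and 4 and Proposition 2 of [1] together, under the differentiability of utilities that [1] also uses. The cost need not be differentiable.
- *Participation:* Theorem 2 recovers Theorem 2 and Proposition 3 of [1], for an ET who knows the number of EUs.
- *Convergence:* Theorem 3 reproves the single-channel convergence result [1, Theorem 3] under the conditions listed in the abstract. Appendix B covers zero optimal power when negative power is ruled out.

We do not treat the multi-channel algorithm of [1, Theorem 5].

Section 2 compares proofs. Sections 3 and 4 give the model and the target allocation, Section 5 states the results, and Section 6 concludes. The entire proof of the main theorem is in Appendices A.1 and A.2.

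## 2 Related Work

Nash implementation of Lindahl allocations is due to Hurwicz [2] and Walker [3]. The PAT tax is a version of Walker's cyclic price rule, with separate price and quantity messages. Lemma 1 below is Walker's reduction of the game to price-taking behavior, and its first half is also [1, Lemma 1]. Healy and Mathevet [4] give general conditions for a mechanism to implement Lindahl allocations.

After this reduction, one must still show that price-taking equilibria exist and identify them. Foley [5] obtains existence in general economies from fixed-point theory. The textbook quasilinear treatment [6, Sec. 11.C] compares the first-order conditions of consumers, producer and planner, and [1] carries this out under power constraints. Recent work on convex production by Tao, Xing and Zheng [7], in a different model with budgets, also uses a Slater condition and a KKT system. The table shows what replaces each part of the KKT route.

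| Claim | Argument in [1] | Argument here |
|---|---|---|
| Existence | Slater's condition and multipliers for the welfare problem | Inequality (8) |
| Efficiency | A second KKT system, matched to the first | A sum of $K+1$ inequalities |
| Equal payoffs | An auxiliary program and a midpoint argument | Equality in the same sum |
| Several channels | Both KKT systems again | No change |
| Convergence | Reformulation, saddle points, a cited convergence theorem | Summation by parts and a distance estimate |

The individual devices are classical. The argument behind (8) is the usual derivation of a variational inequality [8, Ch. II]. Adding incentive inequalities is the quasilinear welfare argument, whose equality case appears for private goods in [9]. See [10] for Lindahl prices in general quasilinear models. Uniqueness of the rates is related to Mangasarian's observation that a convex objective has constant gradient on its solution set [11]. The distance estimate is the standard one for divergent-series step sizes [12], and a dual method for public goods appears in [13]. Our contribution is to combine these devices into a shorter proof, which uses no result of these works as a black box.

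## 3 System Model and Problem Formulation

### 3.1 System Model

*Agents:* Agent $0$ is the ET and agents $1,\dots,K$ are the EUs, where $K\ge2$. Agent indices are taken modulo $K+1$.

*Power and cost:* There are $N\ge1$ channels. For positive power limits, the feasible set is

$$\mathcal P=\Big\{p\in\mathbb R^N:\ 0\le p_n\le P_{{\rm peak},n},\ \sum_n p_n\le P_{\max}\Big\}.\tag{1}$$

The cost $C:\mathcal P\to\mathbb R$ is continuous and convex.

*Utilities:* EU $k$ has channel gains $h_k\in\mathbb R_+^N$ and receives power $h_k\cdot p$. At least one $h_k$ is nonzero. His utility $U_k:[0,\infty)\to\mathbb R$ is continuous, increasing and strictly concave. Because agents can propose negative power, we fix a concave extension $U_k:\mathbb R\to\mathbb R\cup\{-\infty\}$.

**Assumption 1.** *Each $U_k$ is differentiable on $(0,\infty)$. At zero, it either is differentiable or has right derivative $U_k'(0)=+\infty$.*

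This spells out the differentiability used in [1], where both the target allocation and the equilibrium conditions are written with derivatives. It covers logarithmic throughput and the $\alpha$-fair utilities with $0<\alpha<1$. A utility with finite right slope at zero can always be extended along its tangent. Appendix B treats all other concave extensions, and shows that uniqueness can fail if a kink is allowed at positive power.

### 3.2 Problem Formulation

For $x\in\mathbb R^N$, define

$$V_k(x)=U_k(h_k\cdot x)\quad(k\ge1),\qquad V_0(x)=\begin{cases}-C(x),&x\in\mathcal P,\\-\infty,&x\notin\mathcal P.\end{cases}\tag{2}$$

A power vector is *optimal* if it maximizes the social welfare

$$SW(x)=\sum_{k=0}^K V_k(x).\tag{3}$$

Optimal vectors exist because $SW$ is continuous on the compact set $\mathcal P$.

## 4 Constrained Lindahl Allocation

**Definition 1** ([1, Scheme 1]). *A constrained Lindahl allocation is a pair $(p^o,R^o)$ in which $p^o$ is optimal and the tax rates are*

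$$R_k^o=U_k'(h_k\cdot p^o)\,h_k\quad(k\ge1),\qquad R_0^o=-\sum_{k=1}^K R_k^o.\tag{4}$$

We use the convention $\infty\cdot0=0$. The proof of Theorem 1 will show that the rates are finite. Such an allocation is efficient and reveals each EU's marginal utility, which is the meaning of incentive compatibility in [1].

## 5 Nash Mechanism

### 5.1 The Two-Phase Scheme

In Phase I of the scheme in [1], the agents decide whether to join. The ET is assumed to know $K$. If anyone stays out, power and taxes are zero. Otherwise Phase II runs the following mechanism, which [1] calls PAT for $N=1$ and MPAT for general $N$.

**Mechanism 1.**

- *Messages:* Agent $k$ submits a power proposal $\gamma_k\in\mathbb R^N$ and a price proposal $b_k\in\mathbb R^N$.
- *Outcome:* The power and the tax rates are

$$p=\frac1{K+1}\sum_{k=0}^K\gamma_k,\qquad R_k=b_{k+1}-b_{k+2}.\tag{5}$$

Agent $k$ pays $R_k\cdot p$ and has payoff $V_k(p)-R_k\cdot p$. Since $\sum_kR_k=0$, the budget always balances. An NE is a message profile at which no agent gains by changing only his or her own message.

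### 5.2 Properties of the Mechanism

#### 5.2.1 Analysis of Phase II

The first step removes the messages from the problem. Its proof is in Appendix A.1.

**Lemma 1.** *A profile is an NE if and only if its outcome satisfies*

$$V_k(x)-R_k\cdot x\ \le\ V_k(p)-R_k\cdot p\qquad(0\le k\le K,\ x\in\mathbb R^N).\tag{6}$$

*Every pair $(p,R)$ with $\sum_kR_k=0$ is the outcome of infinitely many profiles.*

**Theorem 1 (Implementation).** *In the model of Section 3, under Assumption 1:*

*(a) Constrained Lindahl allocations exist, and each is the outcome of infinitely many NEs.*

*(b) The outcome of every NE is a constrained Lindahl allocation.*

*(c) All these allocations have the same tax rates, received powers, taxes and payoffs. For $N=1$ there is exactly one.*

The proof is in Appendix A.2. Its idea is as follows. If the ET preferred another power vector at the Lindahl rates, a small move toward it would raise welfare. Conversely, no agent at an NE gains by moving the power to an optimal vector. The gains from that move have a nonnegative sum, so every agent must be indifferent to it.

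#### 5.2.2 Analysis of Phase I

**Theorem 2 (Voluntary Participation).** *If Phase II ends at an NE, joining the scheme of Section 5.1 is at least as good for each agent as staying out, whatever the others decide.*

The proof, in Appendix A.3, is the same substitution as in [1].

### 5.3 Convergence of the Distributed Algorithm

Let $N=1$. Put $I_0=\mathcal P$, and let $I_k=[0,P_k^{\rm up}]$ be the range of EU $k$'s proposals. Let $d_k(r)$ maximize $V_k(x)-rx$ over $I_k$. Without its stopping test, the D-PAT algorithm of [1] is

$$\begin{aligned}\gamma_k(\tau+1)&=d_k(R_k(\tau)),\\ b_k(\tau+1)&=b_k(\tau)+\rho(\tau)\big(\gamma_{k-1}(\tau)-\gamma_{k-2}(\tau)\big).\end{aligned}\tag{7}$$

We give the "diminishing" step sizes of [1] their standard meaning: $\rho(\tau)>0$, $\rho(\tau)\to0$ and $\sum_\tau\rho(\tau)=\infty$.

**Theorem 3 (Convergence).** *Let $N=1$ and let Assumption 1 hold. Suppose that $C$ is strictly convex, and that $h_k>0$ and $0<p^o<P_k^{\rm up}$ for every EU. With diminishing step sizes, (7) converges to an NE from every initial profile.*

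The proof is in Appendix A.4. Demand falls as the tax rate rises, so the price proposals move toward equilibrium, up to an error that vanishes with the step size.

## 6 Conclusion

For differentiable, strictly concave utilities and a continuous convex cost, the implementation theorem follows from Walker's reduction, one convexity inequality and one sum. The individual power constraints play no role. The proof of Theorem 1 applies unchanged to any compact convex $\mathcal P\subset\mathbb R_+^N$ that contains a vector with all coordinates positive.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Since $K\ge2$, the rate $R_k$ does not depend on agent $k$'s message. By changing $\gamma_k$, that agent can move the power to any $x\in\mathbb R^N$. This gives (6).

Given $(p,R)$ with $\sum_kR_k=0$, choose any $c\in\mathbb R^N$. The messages $\gamma_k=p$ and $b_{k+1}=c-\sum_{j=0}^{k-1}R_j$, for $0\le k\le K$, have outcome $(p,R)$. ∎

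### A.2 Proof of Theorem 1

Fix any optimal $p^o$, and write $q_k=h_k\cdot p^o$.

**Existence.** For $x\in\mathcal P$ and $0<s\le1$, let $x_s=p^o+s(x-p^o)\in\mathcal P$. Optimality of $p^o$ and then convexity of $C$ give

$$\sum_{k=1}^K\frac{V_k(x_s)-V_k(p^o)}s\ \le\ \frac{C(x_s)-C(p^o)}s\ \le\ C(x)-C(p^o).\tag{8}$$

Letting $s\downarrow0$, we obtain

$$\sum_{k=1}^K U_k'(q_k)\,h_k\cdot(x-p^o)\ \le\ C(x)-C(p^o).\tag{9}$$

A slope can be infinite only when $q_k=0$. If this happened with $h_k\ne0$, any $x$ with positive coordinates would make the left side $+\infty$. So $R^o$ is finite, and by Assumption 1 each EU's $V_k$ is differentiable at $p^o$ with gradient $R_k^o$.

The pair $(p^o,R^o)$ satisfies (6). For the ET this is (9), and for an EU it says that a concave function lies below its tangent. Lemma 1 now gives (a).

**Efficiency and uniqueness.** Let $(p,R)$ be the outcome of any NE. Put $x=p^o$ in (6). The left sides are finite, hence so are the right sides. On adding the $K+1$ inequalities, the taxes cancel and leave

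$$SW(p^o)\le SW(p).$$

Thus $p$ is optimal, and *each of the $K+1$ inequalities is an equality*.

Consequently $p^o$ also maximizes $V_k(x)-R_k\cdot x$ over $\mathbb R^N$. For an EU the gradient vanishes there, so $R_k=R_k^o$. Both sets of rates sum to zero, so $R=R^o$. Since $p^o$ was any optimal vector, the choice $p^o=p$ proves (b).

For general $p^o$, the equalities now say that $(p,R)$ and $(p^o,R^o)$ give the same payoffs. For an EU with $h_k\ne0$, the equality reads

$$U_k(h_k\cdot p)=U_k(q_k)+U_k'(q_k)(h_k\cdot p-q_k).$$

A strictly concave function meets its tangent only once, so $h_k\cdot p=q_k$. The received powers therefore agree, and by (4) so do the taxes. If $N=1$, any nonzero $h_k$ gives $p=p^o$. Together with (a), this proves (c). ∎

### A.3 Proof of Theorem 2

Staying out gives agent $k$ the payoff $V_k(0)$. Joining gives the same payoff if someone else stays out. Otherwise it gives at least $V_k(0)$, by (6) with $x=0$. ∎

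### A.4 Proof of Theorem 3

Each $V_k$ is continuous and strictly concave on the compact interval $I_k$. Hence $d_k$ is single-valued and bounded. It is continuous because a limit of maximizers is a maximizer. Adding the inequalities that express the optimality of $d_k(r)$ and $d_k(r')$ shows that $d_k$ is nonincreasing. Theorem 1 gives $d_k(R_k^o)=p^o$. For an EU, no other rate gives demand $p^o$, because $p^o$ is interior to $I_k$.

**Direction of the update.** Iteration (7) stays in the hyperplane $H=\{b:\sum_kb_k=\sum_kb_k(0)\}$. The rates $R=R(b)$ determine $b$ up to a common constant, so exactly one $b^*\in H$ has rates $R^o$. Define

$$g_k(b)=d_{k-1}(R_{k-1})-d_{k-2}(R_{k-2}),\qquad \phi(b)=-(b-b^*)\cdot g(b).$$

Shifting indices and using $\sum_k(R_k-R_k^o)=0$ gives

$$\phi(b)=\sum_{k=0}^K(R_k^o-R_k)\big(d_k(R_k)-p^o\big).\tag{10}$$

Every term is nonnegative and is nondecreasing along rays from $b^*$. If $b\in H\setminus\{b^*\}$, some EU has $R_k\ne R_k^o$, and his term is positive. Fix $\varepsilon>0$. Taking the minimum on the sphere of radius $\varepsilon$ in $H$, we find $\delta>0$ such that $\phi(b)\ge\delta$ whenever $b\in H$ and $\|b-b^*\|\ge\varepsilon$.

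**Distance to equilibrium.** For $\tau\ge1$, (7) reads $b(\tau+1)=b(\tau)+\rho(\tau)g(b(\tau-1))$. The steps tend to zero because $g$ is bounded. With $e(\tau)=b(\tau)-b^*$, expanding the square gives

$$\|e(\tau+1)\|^2\le\|e(\tau)\|^2-\rho(\tau)\Big[2\phi(b(\tau-1))-\theta(\tau)\|g(b(\tau-1))\|\Big],\tag{11}$$

where $\theta(\tau)=2\|b(\tau)-b(\tau-1)\|+\|b(\tau+1)-b(\tau)\|\to0$.

From some time on, all steps are shorter than $\varepsilon$ and $\theta\|g\|\le\delta$. Whenever $\|e(\tau)\|\ge2\varepsilon$ after that time, we have $\|e(\tau-1)\|\ge\varepsilon$, so $\|e\|^2$ falls by at least $\delta\rho(\tau)$. Since $\sum\rho=\infty$, the distance eventually drops below $2\varepsilon$, and afterwards it cannot exceed $3\varepsilon$.

As $\varepsilon$ was arbitrary, $b(\tau)\to b^*$. By continuity, $\gamma_k(\tau)\to p^o$. The limit has outcome $(p^o,R^o)$, which satisfies (6), so it is an NE. ∎

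## Appendix B: Boundary Cases

### B.1 A Kink at Positive Power

Differentiability on $(0,\infty)$ cannot be dropped. Take $N=1$, $K=2$, $h_k=1$, $\mathcal P=[0,2]$, $C(p)=1+2p$ and $U_k(q)=\sqrt q+\min(q,1)$. For every $r\in[1/2,3/2]$, the outcome $p=1$, $(R_0,R_1,R_2)=(-2,r,2-r)$ satisfies (6). The equilibrium taxes are therefore not unique.

### B.2 A Kink at Zero

One may prefer to rule out negative power by setting $U_k(q)=-\infty$ for $q<0$. The power and taxes are still determined.

**Proposition 1.** *Drop the condition at zero in Assumption 1, and use right derivatives in (4). Then Theorems 1(a) and 2 still hold. Every NE has optimal power, and has the same received powers, taxes and payoffs as every constrained Lindahl allocation. For $N=1$ the power is unique.*

*Proof.* Inequality (9), the finiteness of $R^o$ and the tangent inequality need only right derivatives at zero. This gives Theorem 1(a). The proofs of efficiency and of Theorem 2 use no derivatives.

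Let $(p,R)$ be an NE outcome. For an EU with $h_k\cdot p^o>0$, Appendix A.2 gives $R_k=R_k^o$ and $h_k\cdot p=h_k\cdot p^o$ as before. The same argument, applied to the NE outcome $(p^o,R^o)$ and the optimal vector $p$, gives equal received powers when $h_k\cdot p>0$.

Each remaining EU has $h_k\cdot p=h_k\cdot p^o=0$. Taking $x=0$ and $x=2p$ in (6) gives $R_k\cdot p=0=R_k^o\cdot p^o$. So all EUs' taxes and payoffs agree. The ET's agree too, since taxes sum to zero and payoffs sum to $SW(p^o)$. For $N=1$, the received powers determine $p$. ∎

The rate of an EU who receives nothing can be nonunique. Take $N=1$, $K=2$, $h_k=1$, $C(p)=1+3p+p^2$, and $U_k(q)=\log(1+q)$ with negative power ruled out. Then $p=0$ satisfies (6) for all $R_1,R_2\ge1$ with $R_1+R_2=-R_0\le3$.

### B.3 Convergence to Zero Power

**Proposition 2.** *In the setting of Proposition 1, suppose that $U_k(q)=-\infty$ for all $q<0$ and all EUs. Then Theorem 3 holds with $0\le p^o<P_k^{\rm up}$, its other hypotheses being unchanged.*

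*Proof.* For $p^o>0$, Appendix A.4 applies as written. Let $p^o=0$, and let $a_k$ be the right derivative of $V_k$ at zero, for $0\le k\le K$. By (9), these are finite and $\eta=-\sum_ka_k/(K+1)\ge0$. Also, $d_k(r)>0$ exactly when $r<a_k$. Choose $b^*\in H$ with rates $a_k+\eta$. Then (10) becomes

$$\phi(b)=\sum_k(a_k+\eta-R_k)\,d_k(R_k)\ \ge\ \eta\sum_kd_k(R_k).$$

If $\eta=0$, then $\phi(b)=0$ forces $R_k\ge a_k$ for all $k$. Both sides sum to zero, so $b=b^*$, and Appendix A.4 gives $b(\tau)\to b^*$.

If $\eta>0$, then $\|g\|\le2\sum_kd_k(R_k)\le2\phi/\eta$. The bracket in (11) is thus eventually at least $\phi(b(\tau-1))$, so $\sum_\tau\rho(\tau)\phi(b(\tau-1))<\infty$. The step lengths are therefore summable and $b(\tau)$ converges. Since $\sum\rho=\infty$, $\phi$ vanishes at the limit.

In both cases all limiting demands are zero, so $\gamma_k(\tau)\to0$. Zero then maximizes each limiting payoff on $I_k$, and by concavity on $[0,\infty)$. Negative power has payoff $-\infty$, so (6) holds. ∎

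The convention on negative power cannot simply be omitted. In the example of Appendix B.2, a profile with $\gamma=0$ and rates $(-3,3/2,3/2)$ is a fixed point of (7). It is not an NE if the utility is $\log(1+q)$ on all of $q>-1$.
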